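\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{notation}[theorem]{Notation}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\Var}{\mathbf{Var}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\newcommand{\Fid}[2]{\mathrm{F}(#1,#2)}
\newcommand{\Succ}{\textnormal{\textsc{Succ}}}
\newcommand{\Fail}{\textnormal{\textsc{Fail}}}
\newcommand{\Loss}{\textnormal{\textsc{Loss}}}

\begin{document}

\title{The Quantum Union Bound, shuffled}
\author{Claude}
\date{Autonomous unpublished manuscript}
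\maketitle

\begin{abstract}
\noindent We show that performing the projective measurements in a uniformly random order lowers the constant in the Quantum Union Bound from $4$ to $(e^2-1)/2 \approx 3.19$, and that no rule for choosing the order does better. For a random order we also find the exact form of the O'Donnell--Venkateswaran fidelity inequality, throughout the range where the classical union bound is violated.
\end{abstract}

\section{Introduction} \label{sec:intro}

Suppose we hold one copy of a quantum state $\rho \in \C^{d\times d}$ and wish to run $m \geq 2$ tests on it, once each. Test $i$ is the projective measurement $(A_i, \ol{A}_i)$, where $\ol{A}_i = I - A_i$ and the outcome $A_i$ means ``pass''. On a fresh copy of $\rho$ it would fail with probability $\eps_i = \tr(\rho \ol{A}_i)$, and we put $\Loss = \sum_i \eps_i$. When the tests are run one after another, let $\Succ$ be the probability that all of them pass, let $\Fail = 1 - \Succ$, and let $\rho_m$ be the final state given success. Commuting tests obey the classical union bound $\Fail \leq \Loss$. In general each test disturbs the state seen by the later ones, and $\Fail$ can be larger.

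Sen~\cite{Sen12} proved $\Fail \leq 2\sqrt{\Loss}$, and Gao~\cite{Gao15} improved this to $\Fail \leq 4\Loss$. Khabbazi Oskouei, Mancini, and Wilde~\cite{KMW19} lowered the weights on the first and last tests. O'Donnell and Venkateswaran then found one inequality that controls both the failure probability and the fidelity $\Fid{\rho}{\rho_m} = \|\sqrt{\rho}\sqrt{\rho_m}\|_1^2$:

\begin{theorem}[\cite{OV21}] \label{thm:ov}
For every order of the tests, $1 \leq \sqrt{\Succ}\sqrt{\Fid{\rho}{\rho_m}} + \sqrt{\Fail}\sqrt{\Loss}$.
\end{theorem}

For $\Loss \leq 1$ this gives
\begin{equation}
  \Fail \leq \frac{4\Loss}{(1+\Loss)^2} \leq 4\Loss,
  \qquad
  1 - \sqrt{\Succ}\sqrt{\Fid{\rho}{\rho_m}} \leq 2\Loss. \tag{$\spadesuit$}
\end{equation}
Cheng and Liu~\cite[Appendix~A]{CL26} recently extended Theorem~\ref{thm:ov} to measured R\'enyi divergences, with the constant $4$ unchanged. For a prescribed order that constant is optimal~\cite{OV21}. Indeed, Theorem~\ref{thm:ov} is then tight as $m \to \infty$ for every $\Loss < 1$ and every value of $\Fail$ that it allows (Section~\ref{sec:tight}).

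This leaves the freedom to choose the order. Bene Watts and Bostanci~\cite[Theorem~2]{WB24} showed that $m$ tests drawn at random \emph{with} replacement fail with probability at most $2\Loss$, but that procedure skips about a $1/e$ fraction of the tests. We determine what can be gained when every test must be performed. From now on the tests are run in a uniformly random order, and $\Succ$, $\Fail$, and $\rho_m$ include the average over this order. Write
\[
  g(z) = \frac{1 + z + \cdots + z^{m-1}}{m}, \qquad \kappa_* = \frac{m - \Loss}{m-1}.
\]

\begin{theorem} \label{thm:main}
Suppose $0 < \Loss < 1$ and the order is uniformly random. Let $\kappa \geq 1$ be least such that $\Fail \leq g(\kappa^2)\,\Loss$. Then:
\begin{enumerate}
  \item[\textnormal{(a)}] $\kappa \leq \kappa_*$; that is, $\Fail \leq g(\kappa_*^2)\,\Loss$.
  \item[\textnormal{(b)}] $\displaystyle 1 \leq \sqrt{\Succ}\sqrt{\Fid{\rho}{\rho_m}} + \frac{g(\kappa)}{\sqrt{g(\kappa^2)}}\,\sqrt{\Fail}\sqrt{\Loss}$.
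  \item[\textnormal{(c)}] For every $m \geq 2$, $\Loss \in (0,1)$, and $\kappa \in [1,\kappa_*]$, there are a state and $m$ projectors for which every order has $\Fail = g(\kappa^2)\,\Loss$ and attains equality in \textnormal{(b)}.
\end{enumerate}
\end{theorem}

If $\Fail > \Loss$ then $\kappa > 1$, and $g(\kappa) < \sqrt{g(\kappa^2)}$ by Cauchy--Schwarz. So whenever the classical union bound is violated, (b) is strictly stronger than the inequality of Theorem~\ref{thm:ov}, and by~(c) it is the best possible bound given $m$, $\Loss$, and $\Fail$. If $\Fail < \Loss$ then (b) is the same inequality as in Theorem~\ref{thm:ov}, and we do not claim that it is optimal there.

To compare with $(\spadesuit)$, we bound $g(\kappa_*^2)$ and $g(\kappa_*)$ by their limits as $m \to \infty$ (Section~\ref{sec:limit}). Under the hypotheses of Theorem~\ref{thm:main}, this yields
\begin{gather}
  \Fail \leq \frac{e^{2(1-\Loss)} - 1}{2(1-\Loss)}\,\Loss \leq \frac{e^2-1}{2}\,\Loss, \tag{$\heartsuit$}\\
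  1 - \sqrt{\Succ}\sqrt{\Fid{\rho}{\rho_m}} \leq \frac{e^{1-\Loss} - 1}{1-\Loss}\,\Loss \leq (e-1)\,\Loss. \tag{$\diamondsuit$}
\end{gather}
In particular, for every state and family of projectors, some order has $\Fail \leq 3.195\,\Loss$. By~(c), the constants $(e^2-1)/2$ and $e-1$ cannot be lowered, even if the order is chosen with full knowledge of $\rho$ and the~$A_i$.

\subsection{Notation}

\begin{notation}
We abbreviate $n = m-1$, $L = \Loss$, and $\eps = L/m$. We regard $\C^{d\times d}$ as a real Euclidean space with $\ip{X}{Y} = \operatorname{Re}\tr(X^\dagger Y)$. Then $\psi = \sqrt{\rho}$ is a unit vector, and left multiplication by a projector is an orthogonal projection. For a random vector $X$ we write $\Var X = \E\|X - \E X\|^2$.
\end{notation}

\begin{notation}
The random order is $i_0, i_1, \dots, i_n$, and $T = A_{i_n}\cdots A_{i_0}$. Thus $\Succ\cdot\rho_m = \E[T\rho T^\dagger]$. (If $L < 1$ then $\Succ > 0$, by~$(\spadesuit)$.) For $0 \leq t \leq n$ we put
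\[
  P_t = \ol{A}_{i_t}, \qquad b_t = P_t\psi, \qquad x_t = P_t A_{i_{t-1}}\cdots A_{i_0}\psi.
\]
\end{notation}

We often use that $\E\|b_t\|^2 = \eps$, and that $\ip{b_t}{v} = \ip{\psi}{v}$ for $v$ in the range of~$P_t$. Telescoping gives $A_{i_{t-1}}\cdots A_{i_0}\psi = \psi - \sum_{s<t}x_s$. Also, given the order, $\|x_t\|^2$ is the probability that the first failure comes at time~$t$. Hence
\begin{equation} \label{eq:basic}
  x_t = P_t\Bigl(\psi - \sum_{s<t}x_s\Bigr), \qquad
  \Fail = \sum_{t=0}^n \E\|x_t\|^2, \qquad
  1 - \E\ip{\psi}{T\psi} = \sum_{t=0}^n \E\ip{b_t}{x_t}.
\end{equation}

\begin{fact} \label{fact:fid}
$\E\ip{\psi}{T\psi} \leq \sqrt{\Succ}\sqrt{\Fid{\rho}{\rho_m}}$.
\end{fact}
\begin{proof}
The right side equals $\tr(\sqrt{\rho}\,\E[T\rho T^\dagger]\sqrt{\rho})^{1/2}$. Since $\E[T\rho T^\dagger] \geq (\E T)\rho(\E T)^\dagger$ and the square root is operator monotone, this is at least $\|\sqrt{\rho}\,(\E T)\sqrt{\rho}\|_1 \geq \operatorname{Re}\tr(\rho \E T)$.
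\end{proof}

\section{Proof}

We prove parts (a) and (b) of Theorem~\ref{thm:main} here. The example for (c) is in Section~\ref{sec:tight}, and Section~\ref{sec:intuition} explains how it suggests the proof.

\subsection{The failure probability}

We begin with a standard calculation about sampling without replacement.

\begin{lemma} \label{lem:sample}
Let $1 \leq t \leq n$, and let $X$ be a random vector determined by $i_0,\dots,i_{t-1}$. Then $\Var \E[X \mid i_t] \leq \frac{1}{m-t}\Var X$.
\end{lemma}
\begin{proof}
Put $\omega(i) = \E[X \mid i_t = i] - \E X$, $v = \E\|\omega(i_t)\|^2$, and $R = \sum_{s<t}\omega(i_s)$. Since $\sum_i \omega(i) = 0$,
\[
  \E[\omega(i_t) \mid i_0,\dots,i_{t-1}] = -\frac{R}{m-t}, \qquad
  \E\|R\|^2 = tv - \frac{t(t-1)}{n}v = \frac{t(m-t)}{n}v \leq (m-t)v.
\]
Therefore $v = \E\ip{\omega(i_t)}{X - \E X} = -\frac{1}{m-t}\E\ip{R}{X - \E X} \leq \sqrt{v \Var X/(m-t)}$.
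\end{proof}

In this subsection $\beta = (1-L)/n$, so that $\kappa_* = 1+\beta$. We will analyze a version of the recursion in~\eqref{eq:basic} whose input fades linearly in time:
\begin{equation} \label{eq:y}
  y_t = P_t\Bigl((1-\beta t)\psi - \sum_{s<t}y_s\Bigr), \qquad 0 \leq t \leq n.
\end{equation}
Put $z_t = y_t - b_t$, $\delta_t = \E\ip{\psi}{z_t}$, and $D_t = \E\|z_t\|^2$; note that $z_0 = 0$. For $0 \leq t \leq m$ put $B_t = \sum_{s<t}b_s$ and $Z_t = \sum_{s<t}z_s$. The vector $B_m$ does not depend on the order, and $\ip{\psi}{B_m} = L$. So we may write $B_m = L\psi + nh$ for a fixed vector $h \perp \psi$. Finally, for $1 \leq t \leq m$ define
\[
  \Theta_t = \sum_{s<t}\bigl(D_s + 2(L+\beta s)\delta_s\bigr) + 2(m-t)\delta_t,
  \qquad
  \Phi_t = \|\E Z_t + (t-1)h\|^2.
\]
Here and below, terms with a factor $m-t$ are omitted when $t = m$.

\begin{lemma} \label{lem:key}
We have $\Phi_1 = 0$ and $\Theta_m \leq 0$, and for $1 \leq t \leq n$,
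\[
  \Theta_t \leq (m-t-1)\Phi_t - (m-t)\Phi_{t+1}.
\]
\end{lemma}
\begin{proof}
The first claim holds because $Z_1 = z_0 = 0$. Write $f_s = \beta s\psi + B_s$, so that \eqref{eq:y} reads $z_s = -P_s(f_s + Z_s)$. Pairing this with $z_s$ and with $b_s$ gives
\begin{equation} \label{eq:pair}
  \|z_s\|^2 = -\ip{z_s}{f_s + Z_s}, \qquad
  \ip{\psi}{z_s} = \ip{b_s}{z_s} = -\ip{b_s}{f_s + Z_s}.
\end{equation}
We have $\E[B_s \mid i_s] = \frac{s}{n}(B_m - b_s)$ and $P_s b_s = P_s\psi$. By the choice of $\beta$ it follows that
\begin{equation} \label{eq:cond}
  \E[P_s f_s \mid i_s] = sP_s h,
  \quad\text{and so}\quad
  \E\ip{b_s}{f_s} = s\gamma, \text{ where } \gamma = \tfrac1m\ip{B_m}{h} = \tfrac{n}{m}\|h\|^2.
\end{equation}

We now compute the mean of $N_t = \|Z_t\|^2 + 2\ip{B_t}{Z_t}$ in two ways. First, by~\eqref{eq:pair},
\begin{align*}
  N_{s+1} - N_s &= \|z_s\|^2 + 2\ip{z_s}{B_s + Z_s} + 2\ip{b_s}{Z_s + z_s} \\
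  &= -\|z_s\|^2 - 2\beta s\ip{\psi}{z_s} - 2\ip{b_s}{f_s}.
\end{align*}
Hence $\E N_t = -\sum_{s<t}(D_s + 2\beta s\delta_s) - t(t-1)\gamma$. Second, $Z_t$ is determined by $i_0,\dots,i_{t-1}$, and the remaining indices are exchangeable given these. So by \eqref{eq:pair} and~\eqref{eq:cond},
\begin{align*}
  \E\ip{B_t}{Z_t} &= \ip{B_m}{\E Z_t} - (m-t)\E\ip{b_t}{Z_t} \\
  &= L\sum_{s<t}\delta_s + n\ip{h}{\E Z_t} + (m-t)(\delta_t + t\gamma).
\end{align*}
Comparing the two computations gives the identity
\[
  -\Theta_t = \E\|Z_t\|^2 + 2n\ip{h}{\E Z_t} + q\gamma, \qquad\text{where } q = t(2m-t-1).
\]
Since $q = mn - (m-t)(m-t-1) \leq mn$, we have $q\gamma = (q - q/m)\|h\|^2 \geq (q-n)\|h\|^2$. Also $n = (t-1) + (m-t)$ and $q - n = (t-1)^2 + (m-t)(2t-1)$. With $\xi = \E Z_t + th$, we obtain
\begin{equation} \label{eq:theta}
  -\Theta_t \geq \Var Z_t + \Phi_t + (m-t)\bigl(\|\xi\|^2 - \Phi_t\bigr).
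\end{equation}
Taking $t = m$ shows that $\Theta_m \leq 0$.

For $t \leq n$, let $\omega = \E[Z_t \mid i_t] - \E Z_t$. Then $\E[z_t \mid i_t] = -P_t(\xi + \omega)$ by~\eqref{eq:cond}, and so
\[
  \E Z_{t+1} + th = \xi + \E z_t = \E\bigl[(I - P_t)\xi - P_t\omega\bigr].
\]
The two vectors inside the last expectation are orthogonal. Jensen's inequality and Lemma~\ref{lem:sample} thus give $\Phi_{t+1} \leq \|\xi\|^2 + \E\|\omega\|^2 \leq \|\xi\|^2 + \frac{1}{m-t}\Var Z_t$. Combining this with~\eqref{eq:theta} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We first write $x_t$ as a positive combination of delayed copies of~\eqref{eq:y}. For $0 \leq j \leq t \leq n$ let
\[
  y_t^{(j)} = P_t\Bigl((1 - \beta(t-j))\psi - \sum_{j \leq s < t}y_s^{(j)}\Bigr), \qquad z_t^{(j)} = y_t^{(j)} - b_t.
\]
Since $(i_j,\dots,i_t)$ is distributed as $(i_0,\dots,i_{t-j})$, the vector $z_t^{(j)}$ is distributed as~$z_{t-j}$. Let $c_0 = 1$ and $c_j = \beta\kappa_*^{j-1}$ for $j \geq 1$. Then
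\[
  \sum_{j \leq t}c_j = \kappa_*^t, \qquad
  \sum_{j \leq t}c_j(1 - \beta(t-j)) = \kappa_*^t - \beta\sum_{s<t}\kappa_*^s = 1.
\]
So $\sum_{j \leq t}c_j y_t^{(j)}$ satisfies the recursion in~\eqref{eq:basic}, and hence equals~$x_t$. As $z_t^{(t)} = 0$, this says that $x_t = \kappa_*^t b_t + \sum_{j<t}c_j z_t^{(j)}$. Expanding the square and applying Cauchy--Schwarz to the sum,
\[
  \E\|x_t\|^2 \leq \kappa_*^{2t}\eps + 2\kappa_*^t\sum_{j<t}c_j\delta_{t-j} + \kappa_*^{t-1}\sum_{j<t}c_j D_{t-j}.
\]
Adding these for $0 \leq t \leq n$ gives
\begin{equation} \label{eq:excess}
  \Fail - g(\kappa_*^2)L \leq \sum_{s=1}^n p_s\Bigl(2\delta_s + \frac{D_s}{\kappa_*}\Bigr),
  \qquad
  p_s = \sum_{t=s}^n \kappa_*^t c_{t-s} = \frac{\kappa_*^s + \kappa_*^{2n+1-s}}{1+\kappa_*}.
\end{equation}
On $1 \leq s \leq n$, the sequence $p_s$ is decreasing and the sequence $\kappa_*^s p_s$ is increasing.

Next we bound the right side of~\eqref{eq:excess} by a nonnegative combination of the~$\Theta_t$. For $0 \leq s \leq n$ define $W_s = \sum_{r=s+1}^n \kappa_*^{r-s-1}p_r$. Let $w_s = W_s/(n-s)$ for $s < n$, let $w_n = w_{n-1} = p_n$, and let $w_m = 0$. Thus $W_s = (n-s)w_s$ for all $0 \leq s \leq n$. These weights have three properties:
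\begin{enumerate}
  \item[(i)] The decrements $W_{s-1} - W_s = \beta W_s + p_s$ are positive. So $W_s$ is decreasing, and then so are the decrements.
  \item[(ii)] For $s < n$, the number $w_s$ is the average of the last $n-s$ decrements. Hence $\mu_t = w_{t-1} - w_t$ is nonnegative for $1 \leq t \leq m$.
  \item[(iii)] We have $\kappa_* w_s \geq p_s$ for $1 \leq s \leq n$. This is clear for $s = n$, and otherwise $\kappa_* w_s$ is the average of the numbers $\kappa_*^{r-s}p_r \geq p_s$ over $s < r \leq n$.
\end{enumerate}
Consider $\sum_{t=1}^m \mu_t\Theta_t$, recalling that $D_0 = \delta_0 = 0$. For $1 \leq s \leq n$, the coefficient of $D_s$ is~$w_s$. Since $L + \beta s = 1 - \beta(n-s)$, the coefficient of $2\delta_s$ is
\[
  (1 - \beta(n-s))w_s + (n-s+1)(w_{s-1} - w_s) = W_{s-1} - \kappa_* W_s = p_s.
\]
Therefore \eqref{eq:excess}, (iii), (ii), and Lemma~\ref{lem:key} give
\[
  \Fail - g(\kappa_*^2)L \leq \sum_{t=1}^m \mu_t\Theta_t \leq \sum_{t=1}^n \mu_t\bigl((m-t-1)\Phi_t - (m-t)\Phi_{t+1}\bigr).
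\]
In the last sum $\Phi_1 = 0$, and $\Phi_m$ has coefficient $-\mu_n = 0$. For $2 \leq t \leq n$, the coefficient of $\Phi_t$ is
\[
  (n-t)\mu_t - (n-t+2)\mu_{t-1} = (W_{t-1} - W_t) - (W_{t-2} - W_{t-1}),
\]
which is nonpositive by~(i). So $\Fail \leq g(\kappa_*^2)L$.
\end{proof}

\subsection{The fidelity}

Now let $\kappa$ be as in Theorem~\ref{thm:main}. By part~(a) we know that $1 \leq \kappa \leq 1 + 1/n$. We measure how far $x_t$ is from $\kappa^t b_t$ using
\[
  \theta_t = \kappa^{-t}\E\ip{b_t}{x_t} - \eps, \qquad \sigma_t = \bigl(\E\|x_t - \kappa^t b_t\|^2\bigr)^{1/2}.
\]
Both vanish at $t = 0$. Reading part of the order backwards shows that $\theta$ is nearly additive.

\begin{lemma} \label{lem:reverse}
If $s,t \geq 1$ and $s+t \leq n$, then $|\theta_{s+t} - \theta_s - \theta_t| \leq \kappa^{-s-t}\sigma_s\sigma_t$.
\end{lemma}
\begin{proof}
Let $\alpha_k = \E\ip{\psi}{A_{i_{k-1}}\cdots A_{i_0}\psi}$, so that $\E\ip{b_k}{x_k} = \alpha_k - \alpha_{k+1}$. Put $\tilde{x} = P_t A_{i_{t+1}}\cdots A_{i_{t+s}}\psi$. The pair $(\tilde{x}, b_t)$ is distributed as $(x_s, b_s)$. Moreover, by exchangeability,
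\[
  \E\ip{\tilde{x}}{x_t} = \E\ip{\psi}{A_{i_{t+s}}\cdots A_{i_{t+1}}(I - A_{i_t})A_{i_{t-1}}\cdots A_{i_0}\psi} = \alpha_{s+t} - \alpha_{s+t+1} = \kappa^{s+t}(\theta_{s+t} + \eps).
\]
It follows that $\E\ip{\tilde{x} - \kappa^s b_t}{x_t - \kappa^t b_t} = \kappa^{s+t}(\theta_{s+t} - \theta_s - \theta_t)$. By Cauchy--Schwarz, the left side has absolute value at most $\sigma_s\sigma_t$.
\end{proof}

The next lemma uses only Lemma~\ref{lem:reverse} and the bounds on~$\kappa$. Sums over $t$ run from $1$ to~$n$.

\begin{lemma} \label{lem:scalar}
Let $\lambda = \sum_t t\kappa^{2t}/\sum_t t\kappa^t$. Then $2\lambda\sum_t \kappa^t\theta_t \leq \sum_t (2\kappa^{2t}\theta_t + \sigma_t^2)$.
\end{lemma}
\begin{proof}
Put $\varphi_t = \kappa^t(\lambda - \kappa^t)$ and $V = \sum_t \sigma_t^2$; the claim is that $\sum_t \varphi_t\theta_t \leq V/2$. Since $\sum_t t\varphi_t = 0$, subtracting a multiple of $t$ from $\theta_t$ affects neither the claim nor Lemma~\ref{lem:reverse}. We may therefore assume that the partial sums $S_r = \theta_1 + \cdots + \theta_r$ satisfy $S_n = 0$. For $2 \leq r \leq n$, Lemma~\ref{lem:reverse} and Cauchy--Schwarz give
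\[
  |(r+1)S_{r-1} - (r-1)S_r| = \Bigl|\sum_{s=1}^{r-1}(\theta_s + \theta_{r-s} - \theta_r)\Bigr| \leq \kappa^{-r}V.
\]
Divide by $(r-1)r(r+1)$ and telescope over $j < r \leq n$. For $1 \leq j < n$ this yields
\[
  |S_j| \leq \frac{V}{2\kappa^{j+1}}\Bigl(1 - \frac{j(j+1)}{n(n+1)}\Bigr) = \frac{V}{2\kappa^{j+1}}\Pr[J \geq j],
\]
where $J$ takes each value $j \in \{0,\dots,n-1\}$ with probability $\frac{2(j+1)}{n(n+1)}$.

Write $G = \E\kappa^J$, $a = (\kappa-1)\E J$, and $\Lambda = \lambda/\kappa = \E[\kappa^{2J}]/G$. We have
\[
  \varphi_j - \varphi_{j+1} = (\kappa-1)\kappa^{j+1}\bigl((1+\kappa)\kappa^{j-1} - \Lambda\bigr),
\]
and $(1+\kappa)\kappa^{j-1} \geq 2$. So summation by parts and the triangle inequality give
\[
  \sum_t \varphi_t\theta_t = \sum_{j=1}^{n-1}(\varphi_j - \varphi_{j+1})S_j \leq \frac{V}{2}\bigl(U + a\,|2 - \Lambda|\bigr),
\]
where
\[
  U = (\kappa-1)\sum_{j=1}^{n-1}\bigl((1+\kappa)\kappa^{j-1} - 2\bigr)\Pr[J \geq j] = (1+\kappa)(G-1) - 2a.
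\]

It remains to show that $U + a\,|2-\Lambda| \leq 1$. Each of $a$, $G$, and $U$ is nondecreasing in $\kappa$ (for $U$, use the first expression). We have $\E J = \frac23(n-1)$, and at $\kappa = 1 + 1/n$ we have $\sum_t t\kappa^{t-1} = n^2$. Hence
\[
  a \leq \frac23, \qquad G \leq \frac{2n}{n+1} \leq 2, \qquad U \leq \frac{n-1}{n}\Bigl(\frac{2n+1}{n+1} - \frac43\Bigr) \leq \frac23.
\]
If $\Lambda \leq 2$, then $\Lambda \geq G \geq 1 + a$ gives $a\,|2-\Lambda| \leq a(1-a) \leq \frac14$. If $\Lambda > 2$, we use $1 \leq \kappa^J \leq 3$ to get $\kappa^{2J} \leq 4\kappa^J - 3$. Then $\Lambda \leq 4 - 3/G \leq \frac52$, and so $a\,|2-\Lambda| \leq \frac13$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By Fact~\ref{fact:fid}, it is enough to prove
\begin{equation} \label{eq:overlap}
  1 - \E\ip{\psi}{T\psi} \leq \frac{g(\kappa)}{\sqrt{g(\kappa^2)}}\sqrt{\Fail}\sqrt{L}.
\end{equation}
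If $\kappa = 1$, this is Cauchy--Schwarz applied to~\eqref{eq:basic}. If $\kappa > 1$, then $\Fail = g(\kappa^2)L$ by minimality, and the right side of~\eqref{eq:overlap} is $g(\kappa)L$. Since $\E\|x_t\|^2 = \kappa^{2t}\eps + 2\kappa^{2t}\theta_t + \sigma_t^2$, the right side of Lemma~\ref{lem:scalar} equals $\Fail - g(\kappa^2)L = 0$. Thus $\sum_t \kappa^t\theta_t \leq 0$, and \eqref{eq:basic} gives
\[
  1 - \E\ip{\psi}{T\psi} = g(\kappa)L + \sum_t \kappa^t\theta_t \leq g(\kappa)L. \qedhere
\]
\end{proof}

\section{Additional commentary}

\subsection{Removing the dependence on $m$} \label{sec:limit}

To get $(\heartsuit)$ and $(\diamondsuit)$, apply the following with $u = 1 - \Loss$, noting that the last term in Theorem~\ref{thm:main}(b) is at most $g(\kappa_*)\Loss$.

\begin{proposition} \label{prop:limit}
If $u > 0$ and $\kappa = 1 + u/n$, then $g(\kappa) \leq \frac{e^u-1}{u}$ and $g(\kappa^2) \leq \frac{e^{2u}-1}{2u}$. For fixed $u$, both become equalities in the limit $m \to \infty$.
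\end{proposition}
\begin{proof}
First, $g(\kappa) = \int_0^1 (1 + us/n)^n\,ds \leq \int_0^1 e^{us}\,ds$. Next, convexity of the exponential and the trapezoid bound $\ln\kappa \leq (\kappa-1)\frac{\kappa+1}{2\kappa}$ give
\[
  \kappa^n - 1 \leq \frac{\ln\kappa}{\kappa-1}(e^u - 1) \leq \frac{\kappa+1}{2\kappa}(e^u - 1).
\]
Therefore $g(\kappa^2) = g(\kappa)\bigl(1 + \frac{\kappa(\kappa^n-1)}{\kappa+1}\bigr) \leq \frac{e^u-1}{u}\cdot\frac{e^u+1}{2}$. The limits follow from $g(z) = \frac{z^m-1}{m(z-1)}$.
\end{proof}

\subsection{An operator inequality}

Weierstrass's inequality says that $\prod_i a_i \geq 1 - \sum_i (1-a_i)$ for numbers $a_i \in [0,1]$. Our proof gives its optimal analogue for symmetrized matrix products.

\begin{corollary}
If $m \geq 2$ and $0 \leq M_1,\dots,M_m \leq I$, then
\[
  \frac{1}{m!}\sum_{\pi} M_{\pi(1)}\cdots M_{\pi(m)} \geq I - C_m\sum_{i=1}^m (I - M_i), \qquad C_m = g\Bigl(\frac{m}{m-1}\Bigr) \leq e-1,
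\]
where $\pi$ ranges over all permutations. The constant $C_m$ is optimal for each $m$, and $C_m \to e-1$.
\end{corollary}
\begin{proof}
The left side is Hermitian, as one sees by reversing~$\pi$. So for projectors the claim is that $1 - \E\ip{\psi}{T\psi} \leq C_m L$ for every state. For $0 < L < 1$ this follows from~\eqref{eq:overlap} and part~(a). For other $L$, \eqref{eq:basic} and Cauchy--Schwarz give the bound $\sqrt{\Fail}\sqrt{L} \leq L$.

In general, adjoin $m$ qubits and let $A_i$ act on $\C^d$ and the $i$th qubit as the projector
\[
  \begin{pmatrix} M_i & \sqrt{M_i(I-M_i)} \\ \sqrt{M_i(I-M_i)} & I - M_i \end{pmatrix}.
\]
Each qubit is touched once in each product. So compressing the inequality for the $A_i$ to the all-zero state of the qubits gives the inequality for the~$M_i$. Optimality follows from the first example in Section~\ref{sec:tight}, with $\kappa = \kappa_*$ and $L \to 0$.
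\end{proof}

\subsection{Intuition: why the input fades} \label{sec:intuition}

In the extremal example, the disturbance caused by each test makes every remaining test equally more likely to fail. The failure amplitudes then compound at rate $\kappa_* \approx 1 + 1/m$ when $\Loss$ is small. After a fraction $\tau$ of the tests they have grown by a factor $e^\tau$, and our two constants are $\int_0^1 e^{2\tau}\,d\tau$ and $\int_0^1 e^{\tau}\,d\tau$.

A sharp proof must lose nothing on this example. The Cauchy--Schwarz step in Lemma~\ref{lem:sample} is lossy when applied to $\sum_{s<t}x_s$, because this vector depends on the order of the earlier tests as well as on which ones they were. The fading input in~\eqref{eq:y} cancels the compounding exactly. In the extremal example $y_t = b_t$, so all the vectors $z_t$ that we estimate are zero. Since a random order looks the same from every starting time, delayed copies of the fading process can then be added up to recover the real one.

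\subsection{Tightness} \label{sec:tight}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Choose unit vectors $\psi, u_1,\dots,u_m \in \R^{m+1}$ with $\ip{\psi}{u_i} = \sqrt{\eps}$ and $\ip{u_i}{u_j} = 1-\kappa$ for $i \neq j$. They exist because the Schur complement of the proposed Gram matrix is $\kappa I - (\kappa - 1 + \eps)\mathbf{1}\mathbf{1}^\top$, whose eigenvalues are $\kappa$ and $n(\kappa_* - \kappa) \geq 0$. Let $\rho = \psi\psi^\top$ and $\ol{A}_i = u_i u_i^\top$, so that $\Loss = L$.

For a pure state, \eqref{eq:basic} holds with the state vector in place of $\sqrt{\rho}$, and it holds for each order separately. Since $1 + (\kappa-1)\sum_{s<t}\kappa^s = \kappa^t$, induction gives $x_t = \kappa^t\sqrt{\eps}\,u_{i_t}$. Thus every order has $\Fail = g(\kappa^2)L$ and $\ip{\psi}{T\psi} = 1 - g(\kappa)L$. The latter is nonnegative, as $g(\kappa)L \leq \Fail \leq 1$. Finally, $\Succ\cdot\Fid{\rho}{\rho_m} = \ip{\psi}{T\psi}^2$, both for a fixed order and for a random one. So equality holds in~(b).
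\end{proof}

We also claimed that for a \emph{prescribed} order, Theorem~\ref{thm:ov} has no improvement that is uniform in~$m$. Fix $0 < L < 1$ and $0 < \nu < 2/(1+L)$, and let $m$ be large. Suppose two vectors $\psi, v \in \R^4$ have Gram matrix $G' + G''$, with $G', G'' \geq 0$. Then there is a projector $A$ such that $(A\psi, Av)$ has Gram matrix $G'$ and $(\ol{A}\psi, \ol{A}v)$ has Gram matrix~$G''$. Indeed, realize $G'$ and $G''$ in two orthogonal planes, and carry the two sums to $\psi$ and $v$ by an orthogonal map.

Take a unit vector $\psi$, any $A_1$ with $\eps_1 = \eps$, and $v_1 = A_1\psi$. For $t = 2,\dots,m$, put $\ell = (t-1)\eps$ and obtain $A_t$ and $v_t = A_t v_{t-1}$ from the pair $(\psi, v_{t-1})$ using
\[
  G' = \begin{pmatrix} 1-\eps & 1-\eps-\nu\ell \\ 1-\eps-\nu\ell & 1-\eps-\nu^2\ell \end{pmatrix},
  \qquad
  G'' = \eps\begin{pmatrix} 1 & \nu \\ \nu & \nu^2 \end{pmatrix}.
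\]
By induction $G' + G''$ is the Gram matrix of that pair, and $\det G' = \nu\ell\bigl((1-\eps)(2-\nu) - \nu\ell\bigr) \geq 0$ for large~$m$. In the order $1,\dots,m$ we get $\Loss = L$, $\Fail \to \nu^2 L$, and $\sqrt{\Succ}\sqrt{\Fid{\rho}{\rho_m}} \to 1 - \nu L$. So Theorem~\ref{thm:ov} is asymptotically an equality, and $\nu^2 L$ can be any number in $(0, 4L/(1+L)^2)$.

\subsection{Where the ingredients come from}

Applying Cauchy--Schwarz directly to~\eqref{eq:basic} is the proof of Theorem~\ref{thm:ov} in~\cite{OV21}, written with unnormalized vectors as in Sen's argument~\cite{Sen12} and Anshu's note~\cite{Ans21}. Part~(b) quantifies how far a random order keeps that step from equality. Cauchy--Schwarz is also the tool used in~\cite{WB24} to compare products of $k$ and $2k$ independently sampled projectors, and Lemma~\ref{lem:reverse} is in a similar spirit.

The recursion in~\eqref{eq:basic} is one sweep of block Gauss--Seidel, or coordinate descent, and shuffled sweeps have been studied in that setting. The Gram matrix of our vectors $u_i$ has the permutation-invariant form analyzed by Sun and Ye~\cite{SY21} and by Lee and Wright~\cite{LW19}, here with nonpositive off-diagonal entries. Sun, Luo, and Ye~\cite{SLY20} proved $\E T \geq -\frac13 I$, a bound that does not involve $\Loss$. Li and Sun~\cite{LS26} bound the expected progress of a shuffled sweep from below. In our language that is a lower bound on $\Fail$, the opposite direction from Theorem~\ref{thm:main}(a).

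\end{document}
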